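# Optimal Approximation of Multi-Step Query Recommendation under Cascade and Random-Utility Clicks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anagnostopoulos, Becchetti, Castillo and Gionis modeled query recommendation as the addition of at most $k$ shortcuts per node to an absorbing Markov chain. They proved a $(1-x)$-approximation, where $x$ is a return parameter, when one node is modified and recommendations do not interact. They left open the approximation of the general multi-step problem.

We determine the approximability of the multi-step problem for cascade clicks and for random-utility clicks, each specified by an explicit population of users. Fix a bound $\gamma<1$ on the probability that a departing user clicks a recommendation, and a bound $W$ on the spread of the nonnegative utilities. We characterize a number $\mathcal R(\gamma,W)$ such that every larger approximation factor is achievable in deterministic polynomial time, and no smaller one is unless P = NP. For cascade clicks it is $\Theta_\gamma(W^q)$ with an explicit $q<1$. For random-utility clicks it is given by a variational formula and lies, up to constants, between two explicit sublinear powers of $W$. For the single-step cascade problem, the best achievable fraction of the optimal gain is $\alpha(1-x)/(1-\alpha x)$, where $\alpha=1-1/e$, up to an arbitrarily small additive error.

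**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

## 1. INTRODUCTION

A recommended query affects the whole remainder of a search session. Anagnostopoulos et al. [1] therefore proposed to choose recommendations that maximize the expected utility of the user's walk on the query-flow graph. Their framework allows the probability of clicking a recommendation to depend on what is displayed next to it, and this makes the problem NP-hard.

Their approximation theorem [1, Theorem 5.3] covers a special case: only one query carries recommendations, and each candidate has a fixed click probability. We remove both restrictions. The resulting problem has two difficulties. A poor recommendation can take clicks away from a good one, and the losses incurred at different queries compound along a session.

Our results are as follows.

- **An algorithm and a matching lower bound.** We associate a benchmark value with the click probabilities of any policy. One efficiently computable policy meets all these benchmarks, from all starting queries, up to $\varepsilon$ (Theorem 5.2). For cascade and random-utility clicks with fixed $\gamma<1$, it is NP-hard to improve on the benchmark, for every fixed pattern of click probabilities (Theorem 5.1).
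- **The multi-step threshold.** This determines the best polynomial-time factor in both models, for all fixed $\gamma<1$ and $W$ (Theorem 5.3). The factor does not depend on the number of queries, on $k$, or on the session length.
- **The single-step threshold.** For cascade clicks we obtain a fraction $\alpha(1-x)/(1-\alpha x)$ of the optimal gain, up to $\varepsilon$, and this is best possible unless P = NP. In the setting of [1, Theorem 5.3] the same algorithm is exact (Theorem 5.4).

**Assumptions.** We keep the Markov assumption and properties (i)–(iii) of [1]: a recommendation gains its probability only from termination. Weights are nonnegative, all sessions terminate, and $k$ is part of the input. Some structure on clicks is needed for any guarantee on the gain. If clicks occur only when the display encodes a satisfying assignment, it is NP-hard to decide whether recommendations help at all.

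**Roadmap.** Section 2 reviews earlier work. Sections 3 and 4 define the models and benchmarks, and Section 5 states the theorems. Section 6 lists what remains open. The hardness proof is in Appendix A, and the remaining proofs are in Appendices B and C.

## 2. PREVIOUS WORK

**Link optimization.** Csáji, Jungers and Blondel [7] and Fercoq et al. [10] optimize links in polynomial time by means of Markov decision processes. The latter allow exponentially many actions, given an exact separation oracle. These methods already solve the non-interacting case of our problem, so we claim no novelty for exactness there. They do not apply when choosing a single display is NP-hard.

**Session recommendation.** The closest multi-step result is due to David, Di Castro and Karnin [8]. For a session-length problem with hidden user types and logit-like choices, they compare greedy value iteration, up to error terms, with a process whose discount is multiplied by $1-1/e$. Our cascade benchmark uses the same idea. The cascade model of diversity appears in Radlinski, Kleinberg and Joachims [14].

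**Assortment optimization.** Choosing one display for known values is an assortment problem. Without a size limit, Aouad et al. [2] and Berbeglia and Joret [4] show that offering all items above a threshold loses a factor logarithmic in the price ratio. Aouad et al. also prove hardness for every power below one of that logarithm. Our threshold benchmark comes from their analysis. For our purposes the size limit must be respected, and the one-display bounds must match including their constants, because a constant lost per display changes the exponent of $W$.

**Techniques.** Our reduction builds on Feige's reduction for maximum coverage [9]. Poisson rounding is matched by such a reduction for concave coverage in [3]. Our objective is not monotone in the display, and the rounding must reallocate slots among value levels. Turning arbitrary rounding gaps into hardness follows the philosophy of Raghavendra [15]. Making Label Cover mix by hiding a question among random ones is in the spirit of Holmerin and Khot [12]. Running the ellipsoid method with an approximate oracle is a known device; see Carr and Vempala [6].

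## 3. USER-BEHAVIOR MODEL

### 3.1 Query reformulation graph

The queries are $1,\dots,n$. Without recommendations, a user moves from $i$ to $j$ with probability $P_{ij}$ and leaves with probability $\tau_i=1-\sum_jP_{ij}$. The stochastic matrix
$$\Pi=(I-P)^{-1}\operatorname{diag}(\tau)$$
gives the probability $\Pi_{ij}$ that an unassisted session from $i$ ends at $j$.

### 3.2 Query-recommendation model

Each query $i$ has a set of candidates, which excludes $i$. A *display* $Q$ of candidates moves probability $\rho_{ij}(Q)=\tau_i\sigma_{ij}(Q)\ge0$ from termination to each $j\in Q$. We put $\sigma_{ij}(Q)=0$ for $j\notin Q$, and $f_i(Q)=\sum_j\sigma_{ij}(Q)$. We consider four models.

- **Additive.** For $j\in Q$, the number $\sigma_{ij}(Q)$ does not depend on $Q$. This is the setting of [1, Theorem 5.3].
- **Cascade.** Each user has a set of acceptable candidates. The display is ordered, and she clicks its first acceptable entry, if there is one.
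- **Preference.** Each user has her own ordered list of acceptable candidates. The display is a set, and she clicks the first displayed entry of her list, if there is one. This is the ranking form of the general random-utility model.
- **Regular.** The function $f_i$ is monotone and submodular, and $\sigma_{ij}(Q)\ge\sigma_{ij}(Q')$ whenever $j\in Q\subseteq Q'$. This includes the preference model.

The *click rate* is at most $\gamma\le1$ if $f_i(Q)\le\gamma$ for all $i$ and $Q$. In the additive model this is required only for $|Q|\le k$.

## 4. PROBLEM STATEMENT

### 4.1 Problem input

The input consists of rational $P$, rational weights $w\ge0$, an integer $k$, and the click models. A cascade or preference model is an explicit multiset of equally likely users, one of whom is drawn afresh at each visit. A regular model is a polynomial-time procedure for evaluating $\sigma$.

A *policy* assigns a display $Q_i$ of size at most $k$ to each query. Its *click matrix* is $S_{ij}=\sigma_{ij}(Q_i)$, with rows $S_i$. We assume that sessions terminate almost surely under every policy, so $S\Pi$ has spectral radius below one. An instance is *single-step* if only one query has candidates.

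### 4.2 Objective functions

We treat both utilities of [1]: the weight of the last query, and the sum of the weights visited. Their unassisted value vectors are $V^0=\Pi w$ and $V^0=(I-P)^{-1}w$, respectively. We scale the weights so that $w\le1$ and $V^0\le1$. The *spread* is at most $W$ if $V^0\ge1/W$. Inequalities and powers of vectors are taken coordinatewise.

Let $o=w$ for the last-query utility and $o=0$ for the sum utility. For $r\in\mathbb R^n$ define
$$V(r)=V^0+\Pi r,\qquad d^i_j(r)=V_j(r)-o_i .$$
Conditioning on the first transition shows that the value of a policy with click matrix $S$ is $V^S=V(r^S)$, where $r^S$ is the unique solution of
$$r_i=\sum_jS_{ij}\,d^i_j(r)\qquad\text{for all }i.\tag{1}$$
Since $(I-S\Pi)^{-1}\ge0$, any $r$ that satisfies (1) with "$\ge$" has $r\ge r^S$.

We use the following standard facts about transient decision processes [5].

**Fact 4.1.** *Suppose that each state $i$ has a finite nonempty set of actions $(c,p)$, with $c$ real and $p$ a substochastic row, and that every selection of actions gives a matrix of spectral radius below one. Then one selection maximizes the expected total reward from all states. Its value vector is the least solution of all the inequalities $r_i\ge c+p\cdot r$. If the actions are rational and explicitly listed, linear programming finds it in polynomial time.*

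In particular, there is an optimal value vector $V^*$. A policy has *approximation factor* $C$ if its value is at least $V^*/C$. Such a guarantee holds for every initial distribution. Our lower bounds hold already for a single starting query.

### 4.3 Benchmarks

Suppose that some unknown display has click vector $s\ge0$, with $\sum_js_j\le\gamma$, and that a click on $j$ is worth $d_j$. A benchmark $\Lambda(s,d)$ specifies how much an efficient algorithm should then collect. Write $d_j^+=\max(d_j,0)$, $\alpha=1-1/e$, and
$$\operatorname{lin}(s,d)=\sum_js_jd_j^+,\qquad \operatorname{thr}(s,d)=\max_{t\ge0}\ t\sum_{j:\,d_j\ge t}s_j .$$

For the preference model we need a third quantity. Let $s\neq0$ be rational, with support $J$. A *profile* for $s$ consists of the following rational data:

- budget shares $b_j>0$ for $j\in J$, with $\sum_jb_j=1$;
- finitely many classes $u$, with masses $\lambda_u\ge0$ and $\sum_u\lambda_u\le\gamma$;
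- numbers $a_{uj}\ge y_{uj}\ge0$ for $j\in J$, with $\sum_jy_{uj}\le1$ and $\sum_u\lambda_uy_{uj}=s_j$.

Call $z\in\mathbb R_+^J$ *feasible* if $\sum_jb_jz_j\le1$. Let $J_u(z)$ contain each $j\in J$ independently with probability $1-e^{-a_{uj}z_j}$. With the convention $\min\emptyset=0$, set
$$R(z)=\sum_u\lambda_u\,\mathbf E\min\{d_j^+:j\in J_u(z)\},\qquad \operatorname{poi}(s,d)=\inf_{\text{profiles}}\ \max_{z\text{ feasible}}R(z),$$
and $\operatorname{poi}(0,d)=0$. A profile describes a fractional display, $z$ reallocates its slots, and each user clicks the worst item that she sees.

For $t,\xi\ge0$ we have $|e^{-t/(1+\xi)}-e^{-t}|\le\xi$. Hence, if all $d_j^+\le D$,
$$R\big(z/(1+\xi)\big)\ge R(z)-|J|D\xi.\tag{2}$$

The benchmarks of the four models are:

| Model | additive | cascade | preference | regular |
|---|---|---|---|---|
| $\Lambda$ | $\operatorname{lin}$ | $\alpha\operatorname{lin}$ | $\operatorname{poi}$ | $\alpha\operatorname{thr}$ |

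**Fact 4.2.** *Each benchmark is nondecreasing in $d$ and $\gamma$-Lipschitz in the maximum norm. Moreover, $0\le\alpha\operatorname{thr}\le\operatorname{poi}\le\operatorname{thr}\le\operatorname{lin}$.*

*Proof.* Only the two inequalities involving $\operatorname{poi}$ need an argument. Given a profile and $t\geq0$, let $z$ be the indicator of $T=\{j\in J:d_j\ge t\}$. Then $J_u(z)$ is nonempty with probability at least $1-\exp(-\sum_{j\in T}y_{uj})\ge\alpha\sum_{j\in T}y_{uj}$. So $R(z)\ge\alpha t\sum_{j\in T}s_j$.

For the upper bound, number $J$ in nondecreasing order of $d_j$. For each $u\in J$ take a class of mass $s_u$, with $y_{uj}=\mathbf 1[j=u]$ and $a_{uj}=\mathbf 1[j\le u]$. Let $T$ contain each $j$ independently with probability $1-e^{-z_j}$, and realize $J_u(z)$ as $\{j\in T:j\le u\}$. If $T$ has least element $j$, the classes together contribute $d_j^+\sum_{u\ge j}s_u\le\operatorname{thr}(s,d)$. If $T$ is empty they contribute zero. ∎

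A *pattern* is a rational triple $(P,w,S)$, with $P,w$ as above, in which $S\ge0$ has zero diagonal and row sums at most $\gamma$, and $S\Pi$ has spectral radius below one. Every policy gives a pattern, and (1) defines $V^S$ for every pattern. Put
$$\Phi_i(r)=\Lambda\big(S_i,d^i(r)\big),\qquad \ell=\lim_{t\to\infty}\Phi^t(0),\qquad L^S=V(\ell).$$
The sequence is nondecreasing, and by monotonicity
$$r\ge0\ \text{ and }\ r\ge\Phi(r)\quad\Longrightarrow\quad r\ge\ell.\tag{3}$$
The vector $(I-S\Pi)^{-1}\mathbf 1$ satisfies this hypothesis. So $\ell$ is finite, and $\ell=\Phi(\ell)$ by continuity. We call $L^S$ the *benchmark value* of the pattern.

## 5. ALGORITHMS

### 5.1 Solving the problem

**Complexity.** An instance *refines* a pattern if its queries are partitioned into nonempty sets of copies of the pattern's queries, as follows. Every copy of $i$ has weight $w_i$, and its unassisted transition probabilities to the copies of $j$ add up to $P_{ij}$. Refinement preserves $V^0$ and the spread.

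**Theorem 5.1.** *Fix the cascade or the preference model, either utility, a rational $\gamma<1$, a pattern $(P,w,S)$, and $\varepsilon>0$. For instances of click rate at most $\gamma$ that refine the pattern, it is NP-hard to distinguish the following cases.*

- *Yes: there is a policy such that, at every copy of every $i$, the value is at least $V^S_i-\varepsilon$ and the total click probability on the copies of each $j$ is within $\varepsilon$ of $S_{ij}$.*
- *No: every policy has value at most $L^S_i+\varepsilon$ at every copy of every $i$.*

*If $S$ has one nonzero row, this holds for single-step instances in which the corresponding query has a single copy.*

**Optimizing multi-step query recommendations.** A *selector with error $\eta$* receives $i$ and $d$. It returns a display $Q$ of size at most $k$ such that
$$\sum_j\sigma_{ij}(Q)d_j\ge\Lambda\big(\sigma_i(Q'),d\big)-\eta\qquad\text{for all }|Q'|\le k.$$
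We construct selectors in Appendix B.1. The algorithm uses them to search for violations of
$$r_i\ge\sum_j\sigma_{ij}(Q)\,d^i_j(r).\tag{4}$$

```
Algorithm MSQR
1: store the empty display at every query
2: for each query i, bisect on t:
3:    run the ellipsoid method on r, subject to r_i <= t,
         calling the selectors to find violated inequalities (4)
4:    store every display that supplies a cut
5: return an optimal policy among the stored displays
```
*Figure 1: Outline of the algorithm. The parameters are set in Appendix B.2.*

**Theorem 5.2.** *In each of the four models and for either utility, MSQR deterministically finds a policy whose value is at least $L^S-\varepsilon$ for the click matrix $S$ of every policy.*

*In the additive, cascade and regular models, its running time is polynomial in the input size and $\log(1/\varepsilon)$, even if $\gamma=1$. In the preference model it is polynomial for every fixed $\gamma<1$ and $\varepsilon>0$.*

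The two theorems involve the same benchmark. For a given model and utility, define
$$\mathcal R(\gamma,W)=\sup\ V^S_i/L^S_i,$$
where the supremum is over all patterns of spread at most $W$ and all their queries $i$. Let $q_c,q_0,q_1$ be the unique roots in $(0,1)$ of
$$\gamma^{q}=\alpha^{1-q},\qquad \gamma^{q}=q,\qquad \gamma^{q}=q\,\alpha^{1-q},$$
respectively.

**Theorem 5.3.** *Fix rational $\gamma\in(0,1)$ and $W\ge1$, and either utility. Consider instances of click rate at most $\gamma$ and spread at most $W$.*

*(a) In the cascade and preference models, every constant factor above $\mathcal R(\gamma,W)$ is achievable in deterministic polynomial time. No constant factor below it is, unless P = NP.*

*(b) In the cascade model, $\mathcal R(\gamma,W)=\Theta(W^{q_c})$. In the preference model, $\mathcal R(\gamma,W)$ is $\Omega(W^{q_0})$ and $O(W^{q_1})$. A factor $O(W^{q_1})$ is also achievable in the regular model.*

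*The hidden constants depend only on $\gamma$. For the last-query utility, the upper bounds on $\mathcal R$ hold with constant $1$.*

For illustration, take $\gamma=0.06/0.90$, the quotient of the average rates reported in [1]. Then $q_c\approx0.145$, $q_0\approx0.369$ and $q_1\approx0.419$. Part (b) also shows that, when $W$ is unrestricted, no constant factor is possible for any fixed $\gamma>0$ unless P = NP.

### 5.2 Single-step query recommendations

Let $i$ be the query with candidates. In our notation, the parameter of [1, Theorem 5.3] is
$$x=\max_{|Q|\le k}x(Q),\qquad x(Q)=\sum_j\sigma_{ij}(Q)\Pi_{ji}<1 .$$

**Theorem 5.4.** *For either utility, on single-step cascade instances, MSQR returns a policy whose value $V$ satisfies*
$$V-V^0\ \ge\ \frac{\alpha(1-x)}{1-\alpha x}\,(V^*-V^0)-\varepsilon .$$
*Fix a rational $x\in[0,1)$. Unless P = NP, no polynomial-time algorithm achieves a larger constant fraction, of either the gain or the total value, on all such instances with parameter at most $x$.*

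*In the additive model, MSQR with a suitable $\varepsilon$ is exact and runs in polynomial time, for both the single-step and the multi-step problem.*

For comparison, inserting the submodular greedy algorithm into the argument of [1] gives the fraction $\alpha(1-x)$ for cascade clicks.

## 6. CONCLUSIONS

For cascade and random-utility clicks with fixed $\gamma<1$ and $W$, we have determined the best polynomial-time factor for multi-step query recommendation, assuming P ≠ NP. In the random-utility case we have no closed form for this factor, and the degree of the polynomial running time depends on $\gamma$ and the accuracy. It would be useful to improve both. We also leave open the exact threshold of the larger regular model.

## 7. REFERENCES

[1] Anagnostopoulos, A., Becchetti, L., Castillo, C., and Gionis, A. An optimization framework for query recommendation. *WSDM* (2010). Numbering follows the manuscript of August 2009.

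[2] Aouad, A., Farias, V., Levi, R., and Segev, D. The approximability of assortment optimization under ranking preferences. *Oper. Res. 66* (2018).

[3] Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

[4] Berbeglia, G., and Joret, G. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. arXiv:1606.01371.

[5] Bertsekas, D., and Tsitsiklis, J. An analysis of stochastic shortest path problems. *Math. Oper. Res. 16* (1991).

[6] Carr, R., and Vempala, S. Randomized metarounding. *Random Struct. Algorithms 20* (2002).

[7] Csáji, B. C., Jungers, R., and Blondel, V. PageRank optimization by edge selection. *Discrete Appl. Math. 169* (2014).

[8] David, Y., Di Castro, D., and Karnin, Z. One-shot session recommendation systems with combinatorial items. arXiv:1607.01381.

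[9] Feige, U. A threshold of ln n for approximating set cover. *J. ACM 45* (1998).

[10] Fercoq, O., Akian, M., Bouhtou, M., and Gaubert, S. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348.

[11] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] Holmerin, J., and Khot, S. A new PCP outer verifier with applications to homogeneous linear equations and max-bisection. *STOC* (2004).

[13] Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Program. 14* (1978).

[14] Radlinski, F., Kleinberg, R., and Joachims, T. Learning diverse rankings with multi-armed bandits. *ICML* (2008).

[15] Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC* (2008).

[16] Raz, R. A parallel repetition theorem. *SIAM J. Comput. 27* (1998).

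## APPENDIX

## A. NP-HARDNESS

### A.1 Label Cover

A Label Cover instance is a biregular bipartite graph with left vertex set $\mathcal V$. Each edge $(v,c)$ carries a map $\pi_{vc}$ from left labels to right labels. A labeling satisfies the edge if $\pi_{vc}$ sends the label of $v$ to the label of $c$. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish fully satisfiable instances (Yes) from instances in which at most a $\delta$ fraction of the edges can be satisfied (No) [9, 16].

Below, $c$ is a uniform right vertex, and $v,v'$ are independent uniform neighbors of $c$. We may assume that every function $g:\mathcal V\to\mathbb R$ satisfies
$$\operatorname{Var}\big(\mathbf E[g(v)\mid c]\big)\le\delta\operatorname{Var}(g).\tag{5}$$

To arrange this, let $N=\lceil1/\delta\rceil$. Take $\mathcal V^N$ as the new left side, labeled by tuples, and take pairs $(t,c)$ with $t\in[N]$ as the new right side. Join $(v_1,\dots,v_N)$ to $(t,c)$ when $v_t$ is adjacent to $c$, and apply $\pi_{v_tc}$ to the $t$-th label. Biregularity and completeness are preserved. Soundness follows by fixing $t$ and all coordinates other than the $t$-th. The functions $\mathbf E[g\mid v_t]-\mathbf Eg$ are projections of $g-\mathbf Eg$ onto orthogonal subspaces. So the left side of (5) is at most $N^{-1}\sum_t\operatorname{Var}(\mathbf E[g\mid v_t])\le\operatorname{Var}(g)/N$.

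In a No instance, any two left labelings $F,F'$ satisfy
$$\Pr\big[\pi_{vc}(F(v))=\pi_{v'c}(F'(v'))\big]\le\delta,\tag{6}$$
because $c\mapsto\pi_{v'c}(F'(v'))$ is a randomized right labeling.

### A.2 One display

**Lemma A.1.** *Fix $s\neq0$ with support $J$, a real vector $d$, a profile for $s$, a common denominator $B$ of its budget shares, and $\eta>0$. For all sufficiently small $\delta$, a Label Cover instance satisfying (5) can be converted in polynomial time into a preference model of click rate at most $\gamma$, whose candidates have types in $J$, with the following properties for $k=B|\mathcal V|$.*

- *Yes: some display of size $k$ receives a click of type $j$ with probability within $\eta$ of $s_j$, for every $j$.*
- *No: if a click of type $j$ is worth $d_j$, every display of size at most $k$ has expected worth at most $\max_{z\text{ feasible}}R(z)+\eta$.*

*If $a_{uj}>0$ for only one $j$ in each class $u$, then each user's list contains at most one type.*

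*Proof.* Let $m=|J|$, $D=\max_jd_j^+$ and $Z=1/\min_jb_j$. We choose a small rational $\xi\in(0,1)$, then a large integer $\kappa$, and finally a small $\delta\le\kappa^{-2\kappa}$.

**Candidates.** Give type $j$ a set of $b_jB$ blocks. A *site* is a pair of a block and a left vertex, so there are $k$ sites. A candidate is a pair of a site and a left label. Sites and candidates inherit the type of their block.

**Users.** A user has class $u$ with probability $\lambda_u$. With the remaining probability she has an empty list. Independently of the class, draw a *frame*, which consists of:

- a uniform scale $K\in\{\kappa^2,\kappa^4,\dots,\kappa^{2\kappa}\}$;
- a uniform right vertex $c$;
- independently for each *position* $(j,t)\in J\times[K]$, a site formed by a uniform block of type $j$ and a uniform neighbor $v_{jt}$ of $c$.

Next, independently for each right label $\beta$, draw a set $T_\beta$ of positions:

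- With probability $1-\xi$, let $T_\beta$ be the singleton $\{(j,t)\}$ with probability $y_{uj}/K$ for each $(j,t)$, and empty otherwise.
- With probability $\xi$, include each $(j,t)$ independently with probability $(a_{uj}-(1-\xi)y_{uj})/(\xi K)$. This lies in $[0,1]$ for large $\kappa$.

Thus $\Pr[(j,t)\in T_\beta]=a_{uj}/K$. The user accepts the candidate formed by the site at $(j,t)$ and a label $\mu$ whenever $(j,t)\in T_\beta$ for $\beta=\pi_{v_{jt}c}(\mu)$. Her list consists of the accepted candidates, in nondecreasing order of worth.

This experiment has polynomially many outcomes, and their probabilities have a polynomially bounded common denominator. It therefore gives an explicit multiset of users. The last claim of the lemma is immediate.

**Yes case.** At each site, display the satisfying label. Let $\beta$ be the satisfying label of $c$. The displayed entries of the user's list are exactly those at the positions in $T_\beta$. So type $j$ is clicked with probability between $(1-\xi)s_j$ and $(1-\xi)s_j+\xi$.

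**No case.** Fix a display of size at most $k$. Let $\bar z_j$ be the average number of displayed labels per site of type $j$. Then $\sum_jb_j\bar z_j\le1$, and in particular $\bar z_j\le Z$.

Let $N_{jt}$ be the number of displayed labels at the site in position $(j,t)$, and let $A_{jt}$ be their image under $\pi_{v_{jt}c}$. Given $K$, this site is uniform among the sites of type $j$. Call the frame *good* if

1. $N_{jt}\le K\kappa$ at all positions;
2. $K^{-1}\sum_tN_{jt}\le\bar z_j+\xi$ for all $j$;
3. the sets $A_{jt}$ are pairwise disjoint.

By Markov's inequality, condition 1 fails with probability at most $mZ/\kappa$.

For condition 2, fix $j$. Call a count *small* if it is at most $K/\kappa$, and *medium* if it lies in $(K/\kappa,K\kappa]$. The medium ranges of the $\kappa$ scales are disjoint. So the expected contribution of medium counts to $K^{-1}\sum_tN_{jt}$ is at most $Z/\kappa$. It exceeds $\xi/2$ with probability at most $2Z/(\kappa\xi)$.

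Now fix $K$. Let $g$ assign to a site of type $j$ its count if that is small, and zero otherwise. Then $\mathbf Eg\le\bar z_j$ and $\operatorname{Var}g\le KZ/\kappa$. The $K$ sites are independent given $c$. Apply (5) to the average of $g$ over the blocks. By the law of total variance, the mean of $g$ over the $K$ sites has variance at most
$$(1/K+\delta)\,KZ/\kappa\le2Z/\kappa .$$
It therefore exceeds $\bar z_j+\xi/2$ with probability at most $8Z/(\kappa\xi^2)$.

For condition 3, fix $K$, two positions and their blocks. Define independent random labelings $F,F'$ by choosing, at each vertex, a uniform displayed label in the respective block, or an arbitrary label if none is displayed. If both counts are at most $K\kappa$ and the two images intersect, then the chosen labels have equal projections with probability at least $(K\kappa)^{-2}$. By (6) and a union bound, condition 1 holds while condition 3 fails with probability at most $(mK)^2(K\kappa)^2\delta$.

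Hence, by our choice of $\kappa$ and then $\delta$, the frame is good with probability at least $1-\xi$.

Fix a good frame and put $z_j=K^{-1}\sum_t|A_{jt}|$. By condition 2, $z/(1+\xi)$ is feasible and $z_j\le Z+1$. By condition 3, the events "$(j,t)\in T_\beta$" with $\beta\in A_{jt}$ involve distinct right labels, so they are independent given the class. A user of class $u$ thus has a displayed candidate of type $j$ on her list with probability
$$1-(1-a_{uj}/K)^{Kz_j},$$
independently over $j$. She clicks the least valuable such type. As $\kappa\to\infty$, this probability tends to $1-e^{-a_{uj}z_j}$, uniformly for $z_j\le Z+1$. For large $\kappa$ the expected worth, given the frame, is therefore at most $R(z)+\xi$.

By (2), the overall expected worth is at most $\max R+\xi+mD\xi+D\xi$. A small enough $\xi$ proves the lemma. ∎

### A.3 Proof of Theorem 5.1

For each nonzero row $S_i$, put $d=d^i(\ell)$, so that $\Lambda(S_i,d)=\ell_i$. We choose a profile for $S_i$ with $\max R\le\ell_i+\eta$. In the preference model one exists by definition.

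In the cascade model, take a class of mass $S_{iu}$ for each $u$ in the support, with $a_{uj}=y_{uj}=\mathbf 1[j=u]$. Let $T=\operatorname{lin}(S_i,d)$. For a small $\xi>0$, choose positive rational shares of sum one with $S_{ij}d_j^+\le(1+\xi)Tb_j$. By concavity, every feasible $z$ has
$$R(z)\le(1+\xi)T\sum_jb_j(1-e^{-z_j})\le(1+\xi)\alpha T=(1+\xi)\ell_i .$$
Each user of Lemma A.1 then accepts at most one type. So the lemma also holds when her list is read as a cascade user's acceptable set.

Apply Lemma A.1 to all nonzero rows, with a common $B$ and the same Label Cover instance. The new instance has one principal copy of each query, together with all candidates so constructed. A candidate of type $j$ is a copy of $j$. Every copy of $i$ has weight $w_i$, moves to the principal copy of $j$ with probability $P_{ij}$, and uses the click model built for row $i$. It has no candidates if that row is zero. If only row $i$ is nonzero, then $i$ has a single copy, because $S_{ii}=0$.

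In the Yes case, use the displays of the lemma. The values are those of a pattern whose click matrix is entrywise within $\eta$ of $S$. By (1), they tend to $V^S$ as $\eta\to0$.

In the No case, let $\zeta=2\eta/(1-\gamma)$, and let $r$ equal $\ell_i+\zeta$ on the copies of $i$. Then $V(r)$ equals $L^S_j+\zeta$ on the copies of $j$. For any display of size at most $k$ at a copy of $i$, the right side of (4) is at most
$$\ell_i+2\eta+\gamma\zeta=\ell_i+\zeta .$$
So $r$ satisfies all inequalities (4), and every policy has value at most $V(r)$. A small enough $\eta$ completes the proof. ∎

## B. MULTI-STEP QUERY RECOMMENDATIONS

### B.1 Selectors

Fix a query and omit its index. Let $s=\sigma(Q')$ for an arbitrary display $Q'$ of size at most $k$. We use the fact that the greedy algorithm obtains a fraction $\alpha$ of the maximum of a nonnegative monotone submodular function under a cardinality constraint [13]. The first three selectors have error zero.

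**Additive model.** Take the candidates with the $k$ largest positive products $\sigma_jd_j$, or all of those with positive products if there are fewer.

**Cascade model.** Let $A$ be the acceptable set of a random user. The function $F(Q)=\mathbf E\max_{j\in Q\cap A}d_j^+$, with $\max\emptyset=0$, is monotone and submodular, and $F(Q')\ge\operatorname{lin}(s,d)$. Run greedy on the candidates with $d_j>0$, and display the result $Q$ in decreasing order of $d_j$. Its worth is $F(Q)\ge\alpha F(Q')$.

**Regular model.** For each positive value $t$ among the $d_j$, run greedy for $f$ on $T=\{j:d_j\ge t\}$. The result has worth at least
$$t\,\alpha f(Q'\cap T)\ge\alpha t\sum_{j\in T}s_j .$$
Return the best result, or the empty display if no $d_j$ is positive.

**Lemma B.1.** *For fixed $D\ge1$ and $\eta\in(0,1)$, the preference model has a deterministic polynomial-time selector with error $3\eta$ on vectors $d\le D$.*

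*Proof.* We may take $D$ and $\eta$ rational. Give candidate $j$ the *level* $l(j)=\lfloor d_j^+/\eta\rfloor$, and give level $l$ the value $\hat d_l=l\eta$. There are $m=\lfloor D/\eta\rfloor+1$ levels. Put $\xi=\eta/(mD)$.

If $k\le2/\xi^3$, try all displays. This suffices, because $\{j\in Q':d_j>0\}$ has worth at least $\operatorname{lin}(s,d)$. Assume from now on that $k>2/\xi^3$.

**The selector.** Let there be $U$ users, with acceptable sets $A_u$. Enumerate the nonzero vectors $\hat s\in\{0,1/U,\dots,1\}^m$. For each one, let $J$ be its support. Look for nonnegative $\chi_j$, for $l(j)\in J$, and $y_{ul}$, for $l\in J$, such that
$$\sum_j\chi_j=k,\qquad y_{ul}\le a_{ul}:=\sum_{j\in A_u,\ l(j)=l}\chi_j,\qquad \sum_ly_{ul}\le1,\qquad \frac1U\sum_uy_{ul}=\hat s_l .$$
If this linear program is feasible, fix a solution. The number $X_l=\sum_{l(j)=l}\chi_j$ is positive for each $l\in J$.

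Enumerate the nonnegative integer vectors $(n_l)_{l\in J}$ with $\sum_ln_l\le k$ that vanish at level zero. For each one, consider the random display obtained by making $n_l$ independent draws from each level $l$, with probabilities $\chi_j/X_l$. The worth of such a display is at least
$$F(Q)=\frac1U\sum_u\min\{\hat d_{l(j)}:j\in Q\cap A_u\}.$$
Given any of the draws, the events that the different levels meet $A_u$ remain independent and have explicit probabilities. The method of conditional expectations therefore finds a display with $F(Q)\ge\mathbf EF$. Return the best display found, counting the empty one. As $m$ is constant, this takes polynomial time.

**Analysis.** We may assume $s\neq0$. Consider the iteration with $\hat s_l=\sum_{l(j)=l}s_j$. Its program is feasible: scale up the indicator of $\{j\in Q':l(j)\in J\}$ to have sum $k$, and let $y$ record the clicks under $Q'$.

The computed solution is a profile for $\hat s$, with shares $X_l/k$ and one class of mass $1/U$ for each user with a nonempty list. So some feasible $z$ has $R(z)\ge\operatorname{poi}(\hat s,\hat d)$. We may assume that $z$ vanishes at level zero, since this cannot decrease $R$.

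Let the $n_l$ be independent Poisson variables with means $X_lz_l/(1+\xi)$. By Poisson thinning and (2),
$$\mathbf EF=R\big(z/(1+\xi)\big)\ge\operatorname{poi}(\hat s,\hat d)-\eta .$$
Their sum has mean at most $k/(1+\xi)$. By Chebyshev's inequality, it exceeds $k$ with probability at most $(1+\xi)/(k\xi^2)\le\xi$. Since $0\le F\le D$, some enumerated vector $(n_l)$ has $\mathbf EF\ge\operatorname{poi}(\hat s,\hat d)-2\eta$.

It remains to pass from levels to candidates. Given any profile for $\hat s$, put $\theta_j=s_j/\hat s_{l(j)}$ for $j$ in the support of $s$. The data $\theta_jb_{l(j)}$, $\theta_ja_{u,l(j)}$ and $\theta_jy_{u,l(j)}$ form a profile for $s$. Give $j$ the value $\tilde d_j=\hat d_{l(j)}$. A feasible $z$ for the new profile has the same $R$ as the feasible vector $\big(\sum_{l(j)=l}\theta_jz_j\big)_l$ for the old one. Hence
$$\operatorname{poi}(\hat s,\hat d)\ge\operatorname{poi}(s,\tilde d)\ge\operatorname{poi}(s,d)-\eta. \qquad ∎$$

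### B.2 Proof of Theorem 5.2

Assume $\varepsilon\le1$. Let $H$ bound all entries of $(I-S\Pi)^{-1}\mathbf 1$ over all policies. We can take $H=1/(1-\gamma)$ if $\gamma<1$, and Cramer's rule always gives a bound of polynomial bit length. Every policy has $r^S\le H$ and $\ell\le H$. Fact 4.1, applied with unit rewards, gives a vector $h\in[0,H]^n$ with
$$h_i\ge1+\sum_j\sigma_{ij}(Q)(\Pi h)_j\qquad\text{for all }i\text{ and }|Q|\le k.\tag{7}$$

We work in the box $[0,H+1]^n$. There $d^i(r)\le H+2$, so Lemma B.1 applies when $\gamma<1$ is fixed. Let $\eta$ be the error of the selector. Put $\eta'=\eta/(1-\gamma)$ in the preference model, and $\eta'=0$ in the others.

Call $r$ in the box *accepted* if, for every $i$, the display selected for $d^i(r)$ satisfies (4). For the pattern of any policy, an accepted $r$ has $r\ge\Phi(r)-\eta$. Fact 4.2 then gives $r+\eta'\ge\Phi(r+\eta')$. By (3),
$$\ell\le r+\eta'.\tag{8}$$

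Put $\delta=\varepsilon/(2H+2)$. The procedure $\mathrm{Test}(i,t)$ runs the central-cut ellipsoid method on the box with the extra constraint $r_i\le t$. At a center that satisfies these constraints but is not accepted, it cuts with a violated inequality (4) and stores the display. In polynomial time [11, Theorem 3.2.1], one of two things happens. The test *succeeds* if it finds an accepted point with $r_i\le t$. Otherwise it *fails*, and it has enclosed all points that satisfy its constraints and cuts in an ellipsoid of volume less than $\delta^n$.

For each $i$, bisect the interval $[t_-,t_+]=[0,H]$. Move $t_+$ to the midpoint after a success, and move $t_-$ there after a failure. Stop when $t_+-t_-\le\varepsilon/2$. By (8), we always have $\ell_i\le t_++\eta'$, for every policy.

Let $\hat r$ solve (1) for an optimal policy among the stored displays. By Fact 4.1, it is computable in polynomial time and satisfies all stored inequalities. The empty displays ensure that $\hat r\ge0$.

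Suppose that $\hat r_i<t_--\varepsilon/2$ for some $i$ and its final $t_-$. Then $t_->0$, so $\mathrm{Test}(i,t_-)$ failed. But the cube
$$\hat r+\delta h+[0,\delta]^n$$
lies in the box, has $i$-th coordinate at most $t_-$, and by (7) satisfies every stored inequality. Its volume is $\delta^n$, a contradiction.

Hence $\hat r\ge\ell-\varepsilon-\eta'$. Since $\Pi$ is stochastic, $V(\hat r)\ge L^S-\varepsilon-\eta'$. Rescaling $\varepsilon$ and $\eta$ proves the theorem. ∎

### B.3 Proof of Theorem 5.3

**Part (a).** Apply Theorem 5.2 to the pattern of an optimal policy. Since $L^S\ge V^0\ge1/W$, the returned policy has value at least $(1-\varepsilon W)L^S\ge(1-\varepsilon W)V^*/\mathcal R$. This also holds in the regular model. Conversely, given a factor below $\mathcal R$, choose a pattern and a query with a larger quotient $V^S_i/L^S_i$. Policies can be evaluated in polynomial time, so for small $\varepsilon$ that factor would separate the two cases of Theorem 5.1.

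**Upper bounds in (b).** Fix a pattern and write $L=L^S$. Let $X$ be a random variable with $\Pr[X\ge t]=1/t$ for $t\ge1$. Thus $\mathbf EX^p=1/(1-p)$ for $p<1$.

In the cascade model put $q=q_c$ and $Y=1/(\alpha\gamma)$. In the preference and regular models put $q=q_1$ and $Y=X/(\alpha\gamma)$. With $p=1-q$, we have in all cases
$$Y\ge1,\qquad \gamma\,\mathbf EY^p=1 .$$

Let $\psi\ge0$ be nondecreasing and concave on $[0,\infty)$, with $\psi(t)/t^p$ nonincreasing for $t>0$. We claim that
$$\sum_jS_{ij}\,\psi\big((L_j-o_i)^+\big)\le\psi(\ell_i).\tag{9}$$
Let $\Delta$ equal $(L_j-o_i)^+$ with probability $S_{ij}/\gamma$, and zero with the remaining probability. The left side of (9) is at most $\gamma\mathbf E\psi(\Delta)$.

In the cascade model $\mathbf E\Delta=\ell_iY$, so $\mathbf E\psi(\Delta)\le\psi(\ell_iY)$ by concavity. In the other models $\ell_i\ge\alpha\operatorname{thr}(S_i,d^i(\ell))$. Hence, for $t>0$,
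$$\Pr[\Delta\ge t]\le\min\{1,\ell_i/(\alpha\gamma t)\}=\Pr[\ell_iY\ge t].$$
In all cases, $\gamma\mathbf E\psi(\Delta)\le\gamma\mathbf E\psi(\ell_iY)\le\gamma\,\mathbf EY^p\,\psi(\ell_i)$, which proves (9).

*Last-query utility.* Applying (3) to $r=\mathbf 1-w$ gives $w+\ell\le1$, so $L=\Pi(w+\ell)\le1$. Take $\psi(t)=\min(1,w_i+t)^p-w_i$. For $0<t<1-w_i$,
$$t\psi'(t)-p\psi(t)=p\,w_i\big(1-(w_i+t)^{p-1}\big)\le0,$$
and $\psi$ is constant for larger $t$. So (9) applies and gives
$$\sum_jS_{ij}(L_j^p-w_i)\le(w_i+\ell_i)^p-w_i=:r_i .$$
By concavity, $V(r)=\Pi\big((w+\ell)^p\big)\le L^p$. Thus $r$ satisfies (1) with "$\ge$", and
$$V^S\le V(r)\le L^p\le W^qL .$$

*Sum utility.* Put $M=1/(1-\gamma)$ and $C=M^q/p$. Applying (3) to $r=\gamma M\mathbf 1$ gives $L\le M$. The function $Ct^p$ has slope at least one on $(0,M]$. So for $r=C\ell^p$,
$$V(r)\le V^0+C(L-V^0)^p\le CL^p .$$
By (9) with $\psi(t)=t^p$, this $r$ satisfies (1) with "$\ge$". Hence $V^S\le CL^p\le CW^qL$.

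**Lower bounds in (b).** Since $\mathcal R\ge1$, we may assume $\omega:=1/W\le\gamma$. We use patterns on the queries $0,\dots,N$, with $P=0$ and $S$ strictly upper triangular. Each comes with numbers $v_i$ such that
$$v_0\le\omega\le v_N\le1,\qquad \Lambda(S_i,v)\le v_i\quad(i<N).$$
The weights are $w_N=v_N$ and $w_i=\omega$ for $i<N$, so the spread is at most $W$.

For either utility, $V^S_i\ge\sum_jS_{ij}V^S_j$ and $L_i\le w_i+\Lambda(S_i,L)$. Backward induction with Fact 4.2 gives $L_i\le v_i+\omega/(1-\gamma)$. In particular,
$$L_0\le2\omega/(1-\gamma).\tag{10}$$

*Cascade model.* Let $N$ be least with $(\alpha\gamma)^N\le\omega$. Put $S_{i,i+1}=\gamma$, all other entries zero, and $v_i=(\alpha\gamma)^{N-i}$. With $p=1-q_c$ we have $(\alpha\gamma)^p=\gamma$. So $V^S_0\ge\gamma^N=v_0^p\ge\gamma\omega^p$. By (10), $\mathcal R\ge\frac12\gamma(1-\gamma)W^{q_c}$.

*Preference model.* Fix $p\in(1-q_0,1)$, so that $\gamma\,\mathbf E(X/\gamma)^p>1$. Choose a rational $\theta\in(1,1/\gamma)$ with $\gamma\,\mathbf E(X/(\gamma\theta))^p\ge1$. Let $v_i=\omega\theta^i$, and let $N$ be the first index with $v_N>\gamma$.

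For $i<N$ put $Z_i=v_iX/\gamma$. Let $S_{ij}$ be $\gamma$ times the probability that $j$ is the largest index in $\{0,\dots,N\}$ with $v_j\le Z_i$. These probabilities are rational, and they vanish for $j\le i$. As $\gamma\Pr[Z_i\ge t]\le v_i/t$, we have $\operatorname{poi}(S_i,v)\le\operatorname{thr}(S_i,v)\le v_i$.

We show by backward induction that $V^S_i\ge cv_i^p$ for $i<N$, where $c=\gamma(1-p)$. If $Z_i<v_N$, the selected index $j$ has $V^S_j\ge cv_j^p\ge c(Z_i/\theta)^p$. Given $Z_i\ge v_N$, the variable $Z_i$ is distributed as $\max(v_N,v_i/\gamma)X$, and this coefficient is at most one. So $V^S_N>\gamma\ge c\,\mathbf E[Z_i^p\mid Z_i\ge v_N]$. Together these give
$$V^S_i\ge\gamma c\,\mathbf E(Z_i/\theta)^p\ge cv_i^p .$$
Using (10) and letting $p$ decrease to $1-q_0$, we obtain $\mathcal R\ge\frac12q_0\gamma(1-\gamma)W^{q_0}$. ∎

## C. SINGLE-STEP QUERY RECOMMENDATIONS

*Proof of Theorem 5.4.* Let $Q$ be an optimal display at $i$, and put $g=\sum_j\sigma_{ij}(Q)(V^0_j-o_i)$. For its click matrix $S$, both $r^S$ and $\ell$ vanish outside coordinate $i$. By (1),
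$$r^S_i=\frac{g}{1-x(Q)},$$
and $g\ge0$ by optimality. The equation $\ell=\Phi(\ell)$ gives $\ell_i\ge\alpha(g+x(Q)\ell_i)$. Therefore
$$\ell_i\ge\frac{\alpha(1-x(Q))}{1-\alpha x(Q)}\,r^S_i\ge\frac{\alpha(1-x)}{1-\alpha x}\,r^S_i .$$
Multiplying by $\Pi$ and applying Theorem 5.2 proves the guarantee.

For the lower bound, choose a rational $\gamma\in(x,1)$. Take the pattern on two queries with $w=(0,1)$, $P_{21}=x/\gamma$, $S_{12}=\gamma$, and all other entries zero. With $g=\gamma V^0_2>0$, it has
$$V^0_1=0,\qquad V^S_1=\frac g{1-x},\qquad L^S_1=\frac{\alpha g}{1-\alpha x}.$$
The instances of Theorem 5.1 are single-step. All their candidates are copies of query 2, so their return parameter is at most $\gamma\cdot x/\gamma=x$. From query 1, gain and total value coincide. For small $\varepsilon$, any constant fraction above $L^S_1/V^S_1=\alpha(1-x)/(1-\alpha x)$ would separate the Yes and No cases.

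Finally, in the additive model $\ell_i=\operatorname{lin}(S_i,d^i(\ell))\ge\sum_jS_{ij}d^i_j(\ell)$ for all $i$. Hence $L^S\ge V^S$ for every policy, single-step or multi-step, and MSQR is within $\varepsilon$ of optimal. Policy values are rational numbers of polynomial bit length, so some $\varepsilon$ of polynomial bit length makes the result exact. ∎
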